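# PROXIMAL LINEAR METHODS FOR DEFINABLE DC COMPOSITE PROBLEMS: A SHARP LENGTH BOUND AND A CRITERION FOR BOUNDEDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal linear method for DC composite problems with merely $C^1$ inner maps. The step sizes are at most $\bar\lambda$ and pass a sufficient decrease test. For data in a family definable in an o-minimal structure, we prove that the length travelled inside a ball of radius $R$ is at most a constant times $\max\{R,\sqrt{\bar\lambda MR}\}$, where $M$ is the oscillation of the linearized terms on the ball. The constant depends only on the family and on the parameter of the test, and the square root is optimal. Hence the iterates either tend to infinity or converge with finite length. The limit is critical if the steps are nonsummable or obtained by backtracking. If, in addition, the objective is bounded below and the continuous-time trajectories are bounded, the iterates cannot tend to infinity when the steps are small enough.

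**Keywords.** DC composite functions; Proximal linear method; Finite length; O-minimal structure; Critical point.

**2020 Mathematics Subject Classification.** 90C26, 65K10, 49J53, 14P10.

## 1. Introduction and Preliminaries

We consider the problem

$$\min_{x\in\mathbb R^d} f(x):=r(x)+g(c(x))-h(e(x)), \tag{1.1}$$

where $r:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, $g:\mathbb R^m\to\mathbb R$ and $h:\mathbb R^l\to\mathbb R$ are convex, and $c:\mathbb R^d\to\mathbb R^m$ and $e:\mathbb R^d\to\mathbb R^l$ are $C^1$. Such objectives occur in sparse regression and robust matrix factorization. They include the two classes studied by Moudafi [1],

$$f=g\circ c-h\qquad\text{and}\qquad f=r-h\circ e. \tag{1.2}$$

(In the first class, the assumption of [1] that $f$ is bounded below forces $h$ to be finite.)

Put $W(x):=\nabla e(x)^*\partial h(e(x))$. For $w\in W(x)$, define the convex model

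$$\varphi_{x,w}(u):=r(u)+g\big(c(x)+\nabla c(x)(u-x)\big)-h(e(x))-\langle w,u-x\rangle ,$$

which satisfies $\varphi_{x,w}(x)=f(x)$. Starting from $x_0\in\operatorname{dom}f$, the proximal linear (P-L) method with steps $\lambda_k>0$ reads

$$\begin{cases}w_k\in W(x_k),\qquad \varphi_k:=\varphi_{x_k,w_k};\\ x_{k+1}=\arg\min_{u\in\mathbb R^d}\big(\varphi_k(u)+\frac1{2\lambda_k}\|u-x_k\|^2\big).\end{cases} \tag{1.3}$$

On the classes (1.2), this gives exactly the two algorithms of [1]. We fix $\theta\in(0,1)$ and call a *run* any sequence generated by (1.3) such that, for all $k$,

$$f(x_{k+1})\le\varphi_k(x_{k+1})+\frac{\theta}{\lambda_k}\|x_{k+1}-x_k\|^2. \tag{1.4}$$

This test holds automatically in the setting of [1]. In general it can be enforced by *backtracking*, which takes for $\lambda_k$ the first of $\bar\lambda,\bar\lambda/2,\bar\lambda/4,\dots$ that passes it.

The main theorems of [1] assume that the outer function of the composition is $L$-Lipschitz, that the inner Jacobian is $\beta$-Lipschitz, and that the steps lie below $1/(L\beta)$ and away from zero. They assert that the cluster points of a bounded run are critical. Related subsequential results appear in [2, 3] and, for the proximal gradient method with a $C^1$ smooth part, in [4].

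Convergence of the whole sequence was proved by Pauwels [5] for definable convex composite problems with $C^2$ inner maps, and by Liu, Pong and Takeda [6] for a proximal DC algorithm. The closest result for (1.1) is due to Tao, Liu and Pan [7]. They prove convergence of bounded sequences, assuming locally Lipschitz Jacobians and the Kurdyka–Łojasiewicz property of a potential function, with steps that stay away from zero. They also allow inexact subproblems and variable metrics, which we do not consider. These results do not estimate the length uniformly over a class of problems.

Boundedness of the iterates was deduced from that of the continuous trajectories by Josz [8] for the gradient method, and by Josz, Lai and Li [9] for the proximal gradient method. Both convergence theorems require the nonconvex part of the objective to have a locally Lipschitz gradient.

We prove the following for definable data, merely $C^1$ inner maps, and steps $\lambda_k\le\bar\lambda$ with no lower bound.

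* The length of a run inside a ball of radius $R$ is at most $\frac K{1-\theta}\max\{R,\sqrt{\bar\lambda MR}\}$, with $M$ given by (2.4) (Theorem 2.3). For semialgebraic data, $K$ depends only on the dimensions and on the number and degrees of the defining polynomials. Neither the initial gap nor a Łojasiewicz exponent enters. The square root is attained, and $K$ must grow exponentially with $d$ (Section 4).
* A run with a cluster point converges with finite length. The limit is critical for nonsummable or backtracked steps (Corollary 2.1). In the setting of [1], all nonsummable steps with $\sup_k\lambda_k<2/(L\beta)$ are allowed.
* If $f$ is bounded below and the continuous trajectories are bounded, then all runs with small enough steps are bounded (Theorem 3.1). The threshold on the steps depends on the set of initial points and is not explicit.

Several ideas are borrowed. Comparing descent paths with a curve of least slope, the talweg, is due to Kurdyka [10]. D'Acunto and Kurdyka [11] used it to bound the length of gradient curves uniformly in definable families. Proximal steps were treated as projections onto sublevel sets in [12], and linearization data were used as additional variables in [5, 6, 7]. The induction on critical values in Section 3 follows [8].

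We now collect the tools. Since $g$ is finite,

$$\partial\varphi_{x,w}(u)=\partial r(u)+\nabla c(x)^*\partial g\big(c(x)+\nabla c(x)(u-x)\big)-w. \tag{1.5}$$

The maps $\partial g$, $\partial h$ and $W$ are locally bounded and have closed graphs. We use three classical facts about a proper closed convex function $\varphi$.

**(C1)** If $q_n\in\partial\varphi(u_n)$ and $(u_n,q_n)\to(u,q)$, then $q\in\partial\varphi(u)$ and $\varphi(u_n)\to\varphi(u)$.

**(C2)** For $x\in\operatorname{dom}\varphi$, the function $\rho(s)=\|\operatorname{prox}_{s\varphi}(x)-x\|$ is nondecreasing and tends to $0$ as $s\downarrow0$, while $\rho(s)/s$ is nonincreasing.

**(C3)** If a curve $a$ and the function $\varphi\circ a$ are differentiable at $t$, then $(\varphi\circ a)'(t)=\langle q,a'(t)\rangle$ for every $q\in\partial\varphi(a(t))$. Indeed, $\varphi\circ a-\langle q,a\rangle$ is minimal at $t$.

*Definable* refers to a fixed o-minimal structure on the real field [13], for instance the semialgebraic sets. Sets described by first-order formulas involving definable sets are definable. A definable function of one variable is $C^1$ outside a finite set. The fibers of a definable set have a uniformly bounded number of connected components.

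A *definable family* of problems (1.1) is one in which the graphs of $r,g,h,c,e$ are the fibers of five definable sets over a common parameter. A single problem with definable data is such a family.

**Definition 1.1.** A point $\bar x$ is *critical* for (1.1) if $0\in F(\bar x)$, where

$$F(x):=\partial r(x)+\nabla c(x)^*\partial g(c(x))-W(x).$$

The number $f(\bar x)$ is then a *critical value*. On the classes (1.2), this is the notion of critical point used in [1].

**Lemma 1.1.** *Let $x_n\to\bar x$, $u_n\to\bar x$, $w_n\in W(x_n)$ and $p_n\in\partial\varphi_{x_n,w_n}(u_n)$ with $p_n\to0$. Then $\bar x$ is critical and $f(u_n)\to f(\bar x)$.*

*Proof.* Write $p_n=q_n+\nabla c(x_n)^*z_n-w_n$ as in (1.5). The sequences $(z_n)$ and $(w_n)$ are bounded, hence so is $(q_n)$. Every subsequence therefore has a further subsequence along which all three converge, and (C1) gives both claims. □

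## 2. P-L Method for DC Composite Minimization: Length and Convergence

In this section $f$ need not be bounded below. For a run and a closed ball $B$, we write

$$p_k:=\frac{x_k-x_{k+1}}{\lambda_k}\in\partial\varphi_k(x_{k+1}),\qquad \ell(B):=\sum_{k:\ x_k,x_{k+1}\in B}\|x_{k+1}-x_k\|.$$

The first three results do not use definability.

**Theorem 2.1.** *(i) Every run satisfies*

$$f(x_{k+1})\le f(x_k)-\frac{1-\theta}{\lambda_k}\|x_{k+1}-x_k\|^2. \tag{2.1}$$

*(ii) If $g,h,\nabla c,\nabla e$ are Lipschitz with constants $L_g,L_h,\beta_c,\beta_e$, then (1.4) holds whenever $\lambda_k(L_g\beta_c+L_h\beta_e)\le2\theta$. When an inner map is affine, its term is omitted and its outer function need not be Lipschitz.*

*(iii) Backtracking always terminates.*

*Proof.* Since $p_k\in\partial\varphi_k(x_{k+1})$, we have

$$f(x_k)=\varphi_k(x_k)\ge\varphi_k(x_{k+1})+\lambda_k^{-1}\|x_{k+1}-x_k\|^2. \tag{2.2}$$

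Together with (1.4), this gives (i).

Let $w=\nabla e(x)^*v$ with $v\in\partial h(e(x))$, and let $u\in\operatorname{dom}r$. By convexity of $h$,

$$f(u)-\varphi_{x,w}(u)\le g(c(u))-g\big(c(x)+\nabla c(x)(u-x)\big)+\|v\|\,\|e(u)-e(x)-\nabla e(x)(u-x)\|.$$

Under the assumptions of (ii), the right side is at most $\frac12(L_g\beta_c+L_h\beta_e)\|u-x\|^2$, which proves (ii).

In general, for $x,u$ in a bounded set, the right side is at most $\eta(\|u-x\|)\|u-x\|$, where $\eta(t)\to0$ as $t\downarrow0$. With the notation of (C2) for $\varphi_k$ and $x_k$, a rejected trial step $s$ therefore satisfies

$$0<\theta\rho(s)/s<\eta(\rho(s)). \tag{2.3}$$

If $\bar\lambda$ is rejected, then $\rho(s)/s\ge\rho(\bar\lambda)/\bar\lambda>0$ for $s\le\bar\lambda$. So (2.3) fails for small $s$, which proves (iii). □

**Proposition 2.1.** *Let $\bar x$ be a cluster point of a run with $\sup_k\lambda_k<\infty$. If $\ell(B)<\infty$ for some closed ball $B$ centered at $\bar x$, then the run has finite length and converges to $\bar x$.*

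*Proof.* By (2.1) and lower semicontinuity, $f(x_k)\ge f(\bar x)>-\infty$. Hence $x_{k+1}-x_k\to0$, again by (2.1).

Let $\varepsilon$ be the radius of $B$. Choose $k_0$ such that $\|x_{k_0}-\bar x\|<\varepsilon/4$, all steps from $k_0$ on are shorter than $\varepsilon/2$, and the terms of $\ell(B)$ with index $k\ge k_0$ sum to less than $\varepsilon/4$. By induction, $\|x_k-\bar x\|<\varepsilon/2$ for all $k\ge k_0$. Thus every step from $k_0$ on is counted in $\ell(B)$. □

**Theorem 2.2.** *Consider a run with $\sup_k\lambda_k<\infty$. If $\sum_k\lambda_k=\infty$, or if the steps are obtained by backtracking, then every cluster point is critical.*

*Proof.* Suppose that a cluster point $\bar x$ is not critical. By Lemma 1.1, there are a ball $B$ centered at $\bar x$ and $\varepsilon>0$ such that $\|p_k\|\ge\varepsilon$ whenever $x_k,x_{k+1}\in B$. For these $k$, (2.1) gives

$$(1-\theta)\varepsilon\|x_{k+1}-x_k\|\le f(x_k)-f(x_{k+1}).$$

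Since $f(x_k)\ge f(\bar x)$, we get $\ell(B)<\infty$. By Proposition 2.1, $x_k\to\bar x$ and $\sum_k\lambda_k\|p_k\|<\infty$. Hence $\sum_k\lambda_k<\infty$, which settles the first case.

In the second case, the trial step $2\lambda_k$ is then rejected for all large $k$. By (C2), the corresponding point $u_k$ satisfies $\|u_k-x_k\|\le2\|x_{k+1}-x_k\|\to0$. By (2.3), the vectors $(x_k-u_k)/(2\lambda_k)\in\partial\varphi_k(u_k)$ tend to zero. Lemma 1.1 shows that $\bar x$ is critical, a contradiction. □

For the rest of the section, the problem belongs to a definable family. Let $B$ be a closed ball of radius $R>0$, and let $3B$ be the concentric ball of radius $3R$. Set

$$M:=\operatorname{diam}W(B)+L_B\operatorname{diam}\nabla c(B). \tag{2.4}$$

Here matrices carry the operator norm, and $L_B$ is the largest norm of a subgradient of $g$ at the points $c(x)+\nabla c(x)(u-x)$ with $x\in B$, $u\in3B$.

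Fix a reference step $\mu>0$, to be chosen later. Let $Z$ be the set of tuples $\zeta=(x,u,w,z,q,y)$ such that

$$x\in B,\quad u\in3B,\quad w\in W(x),\quad z\in\partial g\big(c(x)+\nabla c(x)(u-x)\big),\quad q\in\partial r(u),\quad y\in[-2R,2R].$$

With $p:=q+\nabla c(x)^*z-w$, define a level and a slope on $Z$ by

$$\Phi(\zeta):=\varphi_{x,w}(u)+\frac{y|y|}{\mu},\qquad P(\zeta):=\max\Big\{\|p\|,\frac{\|u-x\|}{\mu},\frac{|y|}{\mu}\Big\}.$$

The variable $y$ will serve to handle steps larger than $\mu$.

**Proposition 2.2.** *There are a finite set $E\subset\mathbb R$ and a measurable function $\omega:\mathbb R\to[0,\infty)$ such that*

$$\omega(\Phi(\zeta))\,P(\zeta)\ge1\quad\text{for all }\zeta\in Z\text{ with }\Phi(\zeta)\notin E, \tag{2.5}$$

$$\int_{\mathbb R}\omega(t)\,dt\le K_0(R+\mu M), \tag{2.6}$$

*where $K_0$ depends only on the family.*

*If each of the five graphs is given by a quantifier-free formula with at most $S\ge2$ polynomials of degree at most $D\ge2$, one can take $K_0\le(SD)^{(d+m+l)^{O(1)}}$, with an absolute implied constant.*

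*Proof.* By (C1), $Z$ is closed and $\Phi$ is continuous on $Z$. All components of $\zeta$ except $q$ are bounded on $Z$, and $q$ is bounded wherever $P$ is. Thus, for each $t\in\Phi(Z)$, the minimizers of $P$ on $\{\Phi=t\}$ form a nonempty compact set. Let $\zeta(t)$ be its lexicographically smallest element, and put $J(t):=\nabla c(x(t))$. These maps are definable.

Let $a:=c(x)+J(u-x)$. There is a finite set $E$ such that $O:=\Phi(Z)\setminus E$ is open and the maps $\zeta$, $J$, $r\circ u$, $g\circ a$ and $h\circ e\circ x$ are $C^1$ on $O$. On $O$ we have $a'=Ju'+J'(u-x)$, and (C3) gives

$$(r\circ u)'=\langle q,u'\rangle,\qquad(g\circ a)'=\langle z,a'\rangle,\qquad(h\circ e\circ x)'=\langle w,x'\rangle .$$

Differentiate the identity $\Phi(\zeta(t))=t$. The terms in $x'$ cancel, and we obtain

$$1=\langle p,u'\rangle+\langle z,J'(u-x)\rangle-\langle w',u-x\rangle+\frac{2|y|y'}{\mu}\le P(\zeta(t))\,\omega(t),$$

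where

$$\omega:=\|u'\|+2|y'|+\mu\|w'\|+\mu L_B\|J'\|\ \text{ on }O,\qquad\omega:=0\ \text{ elsewhere}.$$

Since $\zeta(t)$ minimizes $P$ on its level, (2.5) follows.

Let $\xi$ be a scalar coordinate of $u$, $y$, $w$ or $J$. The sets $\{t:\xi(t)=b\}$ are the fibers of one definable set, the parameters being $b$, $B$, $\mu$ and the parameter of the family. So they have at most $\nu$ connected components, where $\nu$ depends only on the family. A point at which $\xi'\neq0$ is isolated in its fiber. The area formula therefore yields

$$\int_O|\xi'|\,dt=\int_{\mathbb R}\#\{t\in O:\xi(t)=b,\ \xi'(t)\ne0\}\,db\le\nu\,(\sup\xi-\inf\xi).$$

Summing over the coordinates, we find

$$\int\omega\le\nu\big(6dR+8R+\mu d\operatorname{diam}W(B)+\mu\, md\,L_B\operatorname{diam}\nabla c(B)\big).$$

This is (2.6) with $K_0=14md\nu$.

For the last claim we use quantifier elimination [14, Theorem 14.16]. Consider a prenex formula with one free variable, $j$ quantifier blocks of at most $n$ variables each, and $s$ polynomials of degree at most $D'$, where $s,D'\ge2$. The theorem gives an equivalent quantifier-free formula in which the number and the degrees of the polynomials are at most $(sD')^{(O(n))^j}$.

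The subgradient inequalities, the definition of the Jacobians, and the lexicographic minimality of $(P(\zeta),\zeta)$ on $\{\Phi=t\}$ each require a bounded number of blocks. So $\{t:\xi(t)=b\}$ is defined by such a formula with $j=O(1)$, $n\le(d+m+l)^{O(1)}$, $s\le S(d+m+l)^{O(1)}$ and $D'=O(D)$. Its boundary points are roots of the resulting nonzero univariate polynomials, which gives the bound on $\nu$. □

**Proposition 2.3.** *If $x_k,x_{k+1}\in B$ are consecutive points of a run, then*

$$(1-\theta)\min\Big\{1,\sqrt{\mu/\lambda_k}\Big\}\,\|x_{k+1}-x_k\|\le\int_{f(x_{k+1})}^{f(x_k)}\omega(t)\,dt. \tag{2.7}$$

*Proof.* Write $x=x_k$, $u=x_{k+1}$, $\varphi=\varphi_k$, $\lambda=\lambda_k$ and $\rho=\|u-x\|$. We may assume $\rho>0$. Put $t_0:=\varphi(u)+\theta\rho^2/\lambda$. By (1.4) and (2.2), the interval $I:=(t_0,\varphi(x))$ is nonempty and contained in $(f(x_{k+1}),f(x_k))$. It suffices to bound $\int_I\omega$ from below.

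*Case 1: $\lambda\le\mu$.* The function $\psi(t):=\operatorname{dist}(x,\{\varphi\le t\})$ is finite and convex on $[\varphi(u),\infty)$. It satisfies $\psi(\varphi(u))\le\rho$ and $\psi(\varphi(x))=0$.

Suppose that some $\hat p\in\partial\varphi(a)$ is a positive multiple of $x-a$. Then $\varphi(v)\ge\varphi(a)+\|\hat p\|(\|a-x\|-\|v-x\|)$ for all $v$. Taking for $v$ the projection of $x$ onto $\{\varphi\le s\}$ gives

$$s-\varphi(a)\ge\|\hat p\|\big(\|a-x\|-\psi(s)\big)\qquad\text{for }s\ge\varphi(u). \tag{2.8}$$

With $a=u$, this reads

$$s-\varphi(u)\ge\frac\rho\lambda\big(\rho-\psi(s)\big). \tag{2.9}$$

In particular, $\psi(t_0)\ge(1-\theta)\rho$.

For $t\in I$, let $u_t$ be the projection of $x$ onto $\{\varphi\le t\}$. Since $\varphi(u)<t$, this projection problem has a Lagrange multiplier. The multiplier is positive, because $x\in\operatorname{dom}\varphi$ and $\varphi(x)>t$. Hence $\varphi(u_t)=t$, and some $\hat p_t\in\partial\varphi(u_t)$ is a positive multiple of $x-u_t$.

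By (2.8) with $a=u_t$, the number $-1/\|\hat p_t\|$ is a subgradient of $\psi$ at $t$. The same inequality with $s=\varphi(u)$ gives

$$0<t-\varphi(u)\le\|\hat p_t\|\big(\rho-\psi(t)\big).$$

Thus $\psi(t)<\rho\le2R$, so $u_t\in3B$. Comparison with (2.9) at $s=t$ yields $\|\hat p_t\|\ge\rho/\lambda\ge\|u_t-x\|/\mu$.

Decomposing $\hat p_t$ by (1.5) and taking $y=0$, we get a point of $Z$ with level $t$ and slope $\|\hat p_t\|$. By (2.5), $\omega\ge-\psi'$ almost everywhere on $I$. Therefore $\int_I\omega\ge\psi(t_0)\ge(1-\theta)\rho$.

*Case 2: $\lambda>\mu$.* Let $v:=\operatorname{prox}_{\mu\varphi}(x)$. By (C2), $\|v-x\|\le\rho\le2R$, so $v\in3B$. The minimality of $u$ in (1.3) and the inclusion $(x-v)/\mu\in\partial\varphi(v)$ then give

$$\varphi(u)\le\varphi(v)\le\varphi(x)-\|v-x\|^2/\mu.$$

Put $\delta:=\min\{\varphi(x)-\varphi(u),\,4R^2/\mu\}$. Then $\|v-x\|\le\sqrt{\mu\delta}\le2R$. Also $\delta\ge\rho^2/\lambda$, by (2.2) and $\rho\le 2R$.

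Choose an interval $[\alpha,\alpha+\delta]\subset[\varphi(u),\varphi(x)]$ containing $\varphi(v)$. The interval $I':=(\alpha+\theta\delta,\alpha+\delta)$ is contained in $I$. Every $t\in I'$ can be written as $\varphi(v)+y|y|/\mu$ with $|y|\le\sqrt{\mu\delta}$. Decomposing $(x-v)/\mu$ by (1.5), we get a point of $Z$ with level $t$ and slope at most $\sqrt{\delta/\mu}$. By (2.5),

$$\int_I\omega\ge(1-\theta)\delta\sqrt{\mu/\delta}=(1-\theta)\sqrt{\mu\delta}\ge(1-\theta)\sqrt{\mu/\lambda}\;\rho .\qquad\square$$

We can now prove the main result.

**Theorem 2.3.** *For every definable family of problems (1.1), there is a constant $K$ with the following property. For every problem in the family, every $\theta\in(0,1)$, every run with steps $\lambda_k\le\bar\lambda$, and every closed ball $B$ of radius $R$,*

$$\ell(B)\le\frac{K}{1-\theta}\max\Big\{R,\sqrt{\bar\lambda MR}\Big\}, \tag{2.10}$$

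*where $M$ is given by (2.4). For semialgebraic data described as in Proposition 2.2, $K\le(SD)^{(d+m+l)^{O(1)}}$.*

*Proof.* Let $0<\mu\le\bar\lambda$. The intervals $(f(x_{k+1}),f(x_k))$ are disjoint, so (2.6) and (2.7) give

$$(1-\theta)\,\ell(B)\le K_0\sqrt{\bar\lambda/\mu}\,(R+\mu M).$$

Take $\mu=\bar\lambda$ if $\bar\lambda M\le R$, and $\mu=R/M$ otherwise. This proves (2.10) with $K=2K_0$. □

**Corollary 2.1.** *Let the data be definable, and consider a run with $\sup_k\lambda_k<\infty$. Then either $\|x_k\|\to\infty$, or the run has finite length and converges. The limit is critical if $\sum_k\lambda_k=\infty$ or if the steps are obtained by backtracking.*

*In particular, consider either class in (1.2) with definable data, an $L$-Lipschitz outer function and a $\beta$-Lipschitz inner Jacobian, where $L\beta>0$. If $\sup_k\lambda_k<2/(L\beta)$ and $\sum_k\lambda_k=\infty$, then every sequence generated by (1.3) that has a cluster point converges, with finite length, to a critical point.*

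*Proof.* Combine Theorem 2.3, Proposition 2.1 and Theorem 2.2. For the second part, apply Theorem 2.1(ii) with $\theta=\frac12L\beta\sup_k\lambda_k$. □

## 3. P-L Method for DC Composite Minimization: Boundedness

In this section the data are definable and $f$ is bounded below. We give a condition on the problem that excludes the first alternative of Corollary 2.1.

A *trajectory* is a locally absolutely continuous curve $X:[0,\infty)\to\mathbb R^d$ such that

$$X(0)\in\operatorname{dom}f,\qquad-\dot X(t)\in F(X(t))\quad\text{for almost every }t.$$

Several trajectories may start from the same point. The *interpolant* of a run is the piecewise affine curve that passes through $x_k$ at time $\tau_k:=\lambda_0+\dots+\lambda_{k-1}$.

Consider a sequence of runs $(x_k^n)_{k\in\mathbb N}$, indexed by $n$, such that

$$\sup_n\|x_0^n\|<\infty,\qquad\sup_nf(x_0^n)<\infty,\qquad\lim_{n\to\infty}\sup_k\lambda_k^n=0. \tag{3.1}$$

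By (2.1), there is a constant $A$ such that their interpolants $X^n$ satisfy

$$\int\|\dot X^n\|^2dt=\sum_k\lambda_k^n\|p_k^n\|^2\le A,\qquad\|X^n(t)-X^n(s)\|\le\sqrt{A|t-s|}. \tag{3.2}$$

In particular, $\sup_k\|x_{k+1}^n-x_k^n\|\to0$.

**Proposition 3.1.** *If (3.1) holds and $\sum_k\lambda_k^n\to\infty$, then a subsequence of $(X^n)$ converges to a trajectory, uniformly on bounded intervals.*

*Proof.* By (3.2) and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a curve $X$, with $\dot X^n\to\dot X$ weakly in $L^2(0,T)$ for every $T$. Lower semicontinuity gives $X(0)\in\operatorname{dom}f$. On $(\tau^n_k,\tau^n_{k+1})$ we have

$$-\dot X^n=q^n+\nabla c(x_k^n)^*z^n-\nabla e(x_k^n)^*v^n,$$

where

$$q^n\in\partial r(x_{k+1}^n),\qquad z^n\in\partial g\big(c(x_k^n)+\nabla c(x_k^n)(x_{k+1}^n-x_k^n)\big),\qquad v^n\in\partial h(e(x_k^n)).$$

Regard these quantities as step functions on $[0,T]$. The three base points converge uniformly to $X$, $c(X)$ and $e(X)$, and the Jacobians converge uniformly as well. The functions $z^n$ and $v^n$ are uniformly bounded, so $(q^n)$ is bounded in $L^2$.

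Pass to weak limits $q,z,v$ along a further subsequence. The pointwise extension of a maximal monotone operator to $L^2(0,T)$ has a strongly–weakly sequentially closed graph [15, Chapter II]. Hence $q\in\partial r(X)$, $z\in\partial g(c(X))$ and $v\in\partial h(e(X))$ almost everywhere. It follows that $-\dot X\in F(X)$ almost everywhere. □

**Theorem 3.1.** *Let the data be definable, let $f$ be bounded below, and suppose that every trajectory is bounded. Let $X_0$ be a bounded set on which $f$ is bounded above. Then there are $\bar\lambda>0$ and $\Gamma<\infty$ such that every run with $x_0\in X_0$ and steps $\lambda_k\le\bar\lambda$ satisfies*

$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|\le\Gamma .$$

*Its limit is critical if $\sum_k\lambda_k=\infty$ or if the steps are obtained by backtracking.*

*Proof.* We first show that there are finitely many critical values. A critical point $\bar x\in B$ gives a point of $Z$ with $x=u=\bar x$, $y=0$, level $f(\bar x)$ and slope $0$. By (2.5), $f(\bar x)\in E$. Covering $\mathbb R^d$ by countably many balls, we see that the set of critical values is countable. Being definable, it is finite.

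Call a sequence of runs *escaping* if it satisfies (3.1) and $\sup_k\|x_k^n\|\to\infty$. Call $\limsup_nf(x_0^n)$ its *height*. We prove the following claim.

*Claim. If an escaping sequence has height $a$, then there are a critical value $b\le a$ and an escaping sequence of height less than $b$.*

By (3.2), an escaping sequence satisfies $\sum_k\lambda_k^n\to\infty$. By Proposition 3.1, we may assume that $X^n$ converges to a trajectory. By hypothesis, the norm of this trajectory is bounded by some $R_0$. We can therefore choose times $T_n\to\infty$, with $T_n<\sum_k\lambda^n_k$, such that $\|X^n\|\le R_0+1$ on $[0,T_n]$ for large $n$.

For large $n$, the steps completed by time $T_n$ have total duration at least $T_n-1$. By (3.2), one of them, with index $k_n$, satisfies $\|p^n_{k_n}\|^2\le A/(T_n-1)$. Along a subsequence, $x^n_{k_n}$ and $x^n_{k_n+1}$ converge to a common point $\bar x$. By Lemma 1.1, $\bar x$ is critical and

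$$f(x^n_{k_n+1})\to b:=f(\bar x)\le a.$$

The iterates with index at most $k_n+1$ are uniformly bounded. Since the sequence is escaping, for large $n$ there is a first index $j_n>k_n+1$ with $\|x^n_{j_n}-\bar x\|\ge1$. For large $n$, the iterates with indices from $k_n+1$ to $j_n$ lie in the ball $B$ of center $\bar x$ and radius $2$, and they cover a length of at least $1/2$. Let $\omega$ correspond to this ball and to $\mu=1$. Summing (2.7) gives, for large $n$,

$$\frac{1-\theta}{2}\le\int_{f(x^n_{j_n})}^{f(x^n_{k_n+1})}\omega(t)\,dt.$$

As $\omega$ is integrable, there is $\varepsilon>0$, independent of $n$, such that $f(x^n_{j_n})\le f(x^n_{k_n+1})-\varepsilon$. All iterates up to $j_n$ have norm at most $R_0+3$. The tails $(x^n_k)_{k\ge j_n}$ thus form an escaping sequence of height at most $b-\varepsilon$. This proves the claim.

If an escaping sequence existed, repeated use of the claim would give infinitely many critical values. So none exists. Consequently, for some $\bar\lambda>0$, all runs starting in $X_0$ with steps at most $\bar\lambda$ stay in one ball. Theorems 2.3 and 2.2 complete the proof. □

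**Remark 3.1.** The hypothesis on trajectories is also necessary when $\nabla c$ and $\nabla e$ are locally Lipschitz and trajectories are unique. Indeed, assume the conclusion of Theorem 3.1, and consider backtracking runs from a point $x_0\in\operatorname{dom}f$ with $\bar\lambda\to0$. They are uniformly bounded. Each has $\inf_k\lambda_k>0$, by (2.3) with $s=2\lambda_k$ and a linear $\eta$. By Proposition 3.1, the trajectory starting at $x_0$ is bounded.

**Remark 3.2.** Theorem 3.1 applies to nonnegative matrix factorization with a DC loss. Let $x=(U,V)$, let $r$ be the indicator of $\{U\ge0,V\ge0\}$, and let $c(x)=e(x)=UV^\top$. Take definable $g,h$ with $g-h$ coercive, for instance $\|\cdot-Y_0\|_1-\frac12\|\cdot-Y_0\|_F$ for a data matrix $Y_0$. The nonempty sublevel sets of $f$ are unbounded.

Along a trajectory, (C3) gives $(f\circ X)'=-\|\dot X\|^2$ almost everywhere, so $UV^\top$ stays bounded. By nonnegativity, so do the products $\|U_j\|\|V_j\|$ of the column norms. By complementarity, for almost every $t$ there is $Y\in\partial g(UV^\top)-\partial h(UV^\top)$ with

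$$\tfrac{d}{dt}\|U_j\|^2=-2U_j^\top YV_j=\tfrac d{dt}\|V_j\|^2.$$

Hence $\|U_j\|^2-\|V_j\|^2$ is constant, and every trajectory is bounded.

## 4. P-L Method for DC Composite Minimization: Sharpness

All data in this section are semialgebraic. We first show that the square root in (2.10) is attained, even with an affine inner map.

**Theorem 4.1.** *There is a semialgebraic family of problems $\min(r-h)$ on $\mathbb R^5$, with $\operatorname{dom}r$ in a ball of radius $R=\sqrt5$ and $M\le6$, that has the following properties.*

*(i) For every $\lambda\ge8640$, some member has a run with constant step $\lambda$ and length at least $\sqrt\lambda/93$.*

*(ii) Some member has a bounded run with $\lambda_k\to\infty$ that does not converge.*

*Proof.* Let $\varepsilon\in(0,1/6]$ be the parameter of the family. On $\Xi:=\{-1,1\}\times[0,1]$, define

$$\gamma(i,t):=(1,\,t,\,t^2,\,i,\,it^2),\qquad\sigma(j,s):=\Big(-(1+\tfrac\varepsilon2)s^2,\ 2s,\ -(1+\tfrac\varepsilon2),\ \tfrac\varepsilon2js^2,\ -\tfrac\varepsilon2j\Big).$$

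Then

$$\langle\gamma(i,t),\sigma(j,s)\rangle=\begin{cases}-(t-s)^2-\varepsilon t^2&\text{if }i=j,\\-(t-s)^2-\varepsilon s^2&\text{if }i\ne j.\end{cases} \tag{4.1}$$

Let $r$ be the indicator of $C:=\operatorname{conv}\gamma(\Xi)$, let $h$ be the support function of $\sigma(\Xi)$, and take $g=0$, $c=0$ and $e=\mathrm{id}$. We have $\|\gamma\|\le\sqrt5$, $\|\sigma\|\le3$ and $\operatorname{diam}C\le\sqrt{10}$. By Theorem 2.1(ii), every step size passes the test (1.4). We claim that

$$x_k=\gamma(i,t),\quad\lambda_k\varepsilon^2t^2\ge60\quad\Longrightarrow\quad x_{k+1}=\gamma(-i,t^+)\ \text{ with }\ t^+\ge(1-3\varepsilon)t. \tag{4.2}$$

By (4.1), the unique maximizer of $\langle x_k,\sigma(\cdot)\rangle$ is $(j,s)=(-i,t/(1+\varepsilon))$. So $w_k=\sigma(j,s)$. The optimality condition in (1.3) says that $x_{k+1}$ maximizes $\langle w_k+p_k,\cdot\rangle$ on $C$. Hence $x_{k+1}$ is a convex combination of maximizers of the form $\gamma(i',t')$.

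Since $\|p_k\|\le\sqrt{10}/\lambda_k<1/2$, the oscillation of $\langle p_k,\cdot\rangle$ on $C$ is at most $10/\lambda_k\le\varepsilon^2t^2/6\le\varepsilon^2s^2/4$. On the other hand, (4.1) gives

$$\langle\gamma(j,t'),w_k\rangle=-\frac{\varepsilon s^2}{1+\varepsilon}-(1+\varepsilon)\Big(t'-\frac s{1+\varepsilon}\Big)^2,\qquad\langle\gamma(-j,t'),w_k\rangle\le-\frac{\varepsilon s^2}{1+\varepsilon}-\frac{\varepsilon^2s^2}{1+\varepsilon}.$$

So every maximizer has $i'=j$ and $|t'-s/(1+\varepsilon)|\le\varepsilon s/2$. The maximizer is unique, because $\|p_k\|<1/2$ makes $t'\mapsto\langle w_k+p_k,\gamma(j,t')\rangle$ strictly concave. Finally,

$$\frac{s}{1+\varepsilon}-\frac{\varepsilon s}{2}\ge\Big(1-\frac{3\varepsilon}2\Big)(1-\varepsilon)t\ge(1-3\varepsilon)t.$$

This proves (4.2). Each such step has length at least $2$, since the fourth coordinate changes sign.

Start from $x_0=\gamma(1,1)$. For (i), take $N=\lfloor\sqrt{\lambda/8640}\rfloor$ and $\varepsilon=1/(6N)$. For $k\le N$ we have $(1-3\varepsilon)^k\ge1/2$, so (4.2) applies to the first $N$ steps. Their total length is at least $2N\ge\sqrt\lambda/93$.

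For (ii), take $\varepsilon=1/6$ and $\lambda_k=2160\cdot4^k$. By induction, $x_k=\gamma((-1)^k,t_k)$ with $t_k\ge2^{-k}$ for all $k$. □

Replacing $f$ by $bf(\cdot/a)$ multiplies $R$ and the length by $a$, $M$ by $b/a$, and the steps by $a^2/b$. Thus (i) gives a length of order $\sqrt{\lambda MR}$ at every scale where $\lambda M/R$ is large.

The next example adapts Nesterov's Chebyshev–Rosenbrock function [16].

**Proposition 4.1.** *For $d\ge2$, any constant $K$ for which (2.10) holds on the family below satisfies $K\ge2^{d-3}/\sqrt d$. The family is described by $O(d)$ polynomials of degree at most two, has the parameter $\Lambda>0$, and is given by*

$$r(x)=\begin{cases}x^{(1)}&\text{if }|x^{(1)}|\le1,\\+\infty&\text{otherwise,}\end{cases}\qquad c_i(x)=x^{(i+1)}-2(x^{(i)})^2+1\quad(i<d),\qquad g=\Lambda\|\cdot\|,\qquad h=0,\quad e=0 .$$

*Proof.* Let $\mathsf T_N$ be the Chebyshev polynomial of degree $N$. On $\{f\le1\}$ we have $\|c(x)\|\le2/\Lambda$. For large $\Lambda$, this implies $|x^{(i)}-\mathsf T_{2^{i-1}}(x^{(1)})|\le1/4$ for all $i$. In particular, $\{f\le1\}$ lies in a ball of radius $R=2\sqrt d$.

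Take $x_0=(1,\dots,1)$, $\theta=1/2$ and a small constant step $\lambda$. By Theorem 2.1, we get a run in $\{f\le1\}$ whose steps have length at most $2\sqrt\lambda$. By Corollary 2.1, it converges to a critical point $\bar x$. The last $d-1$ coordinates of the inclusion $0\in\partial r(\bar x)+\nabla c(\bar x)^*z$ force $z=0$. Hence $\bar x^{(1)}=-1$.

Put $N=2^{d-1}$. For small $\lambda$, the first coordinate passes successively close to each point $\cos(j\pi/N)$, $0\le j\le N$. So there are indices $k_0<\dots<k_N$ with $(-1)^jx^{(d)}_{k_j}\ge1/2$, and the length is at least $N$. For $\lambda M\le R$, (2.10) then gives $2^{d-1}\le4K\sqrt d$. □

**Remark 4.1.** The remaining restrictions are illustrated on $\mathbb R$ by $g(y)=y$, $c(x)=x^2/2$ and $r=h=0$. Here $L=\beta=1$ and $x_{k+1}=(1-\lambda_k)x_k$. Let $x_0=R>0$.

* The step $\lambda_k=2$ produces a cycle, so the threshold $2/(L\beta)$ in Corollary 2.1 cannot be raised.
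* Every summable sequence of steps $\lambda_k<1$ produces a noncritical limit.
* For $\theta\ge1/2$, the step $\lambda_k=2\theta$ gives length $\theta R/(1-\theta)$, so the factor $1/(1-\theta)$ in (2.10) has the right order.

We close with two questions. The first is to determine the exact growth of $K$ with the dimension, between the bounds of Theorem 2.3 and Proposition 4.1. The second is whether, under the global Lipschitz assumptions of [1] and for definable data, bounded trajectories imply bounded iterates for all steps with $\sup_k\lambda_k<2/(L\beta)$. Theorem 3.1 gives this only below a threshold obtained by compactness.
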